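# A Lower Bound on the Weight in Theorems of the Alternative for Anchored Set-Valued Maps, Sharp in Dimension at Least 100

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Farkas-Minkowski theorem of Huang, Li and Chen assumes an interior condition, and that any two values of a set-valued map can be mixed with a fixed weight $\alpha$. We keep the interior condition, but require mixing only with the values on a set of anchors, possibly finite, which generate the same closed convex hull up to the ordering cone. For image spaces of dimension $n\ge2$, we construct counterexamples for every $\alpha\le 1-1/n$. For $n\ge100$ this bound is exact: the theorem holds for every $\alpha>1-1/n$. For all $n\ge2$ it holds when $\alpha\ge1-1/(n+3)$, and for $n=2,3,4$ there are counterexamples above $1-1/n$. The proof also determines the ratios for which every interior point of a simplex of dimension at least 99 has a universal coding by the vertices.

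**Key words:** theorems of the alternative; set-valued maps; near convexlikeness; anchors; Pisot numbers; universal codings

Near convexlikeness is a condition on all pairs of points of the domain. In Ref. 1, Huang, Li and Chen derived from it a theorem of the alternative for set-valued maps, in which the constraint cone may have empty interior. Their theorem extends one of Illés and Kassay (Ref. 2), and related duality results are given in Refs. 3 and 4. The size of the weight $\alpha$ plays no role in it.

Here we ask how far the condition on all pairs can be relaxed, and confine one point of each pair to a set of anchors. The answer depends on $\alpha$ and on the dimension $n$ of the image space. We prove that $\alpha>1-1/n$ is necessary for every $n\ge2$ and, under the interior condition of Ref. 1, sufficient for $n\ge100$.

The problem leads to families of homotheties of ratio $\alpha$ in $R^{n-1}$. In Ref. 5, Sidorov showed that their attractor fills the convex hull of the centres when $\alpha\ge1-1/n$; the case of a simplex is in Ref. 6. That fact suffices for strict inequalities. For equality constraints we need every interior point to have a dense backward orbit, or equivalently a universal coding. On the line this question was studied in Refs. 7–9, which cover a wider range than ours in that case. In Ref. 10, Baker and Kong obtained universal codings in all dimensions for $\alpha$ sufficiently close to 1, with explicit bounds for particular configurations. We reach the optimal range for simplices when $n\ge100$.

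We borrow from Refs. 7 and 11 the idea of reserving one residue class of exponents for small corrections, and the corrections come from Feng's theorem (Ref. 9). Near $\alpha=1-1/n$ the remaining exponents are too few for a plain greedy argument. The new step is the exchange argument of Lemma 2.2, which overcomes this.

## 1 Notations and Preliminaries

All linear spaces are real and finite dimensional, with the usual topology. A positive cone $Y_+$ of $Y$ is a convex cone containing the origin, and $Y_+^*$ is its dual cone. We write $\operatorname{int}$, $\operatorname{cl}$ and $\operatorname{co}$ for interior, closure and convex hull. The set $D$ is nonempty, and set-valued maps have nonempty values. The notation $\langle E,y^*\rangle\ge0$ means that $y^*$ is nonnegative on $E$.

**Definition 1.1** Let $\alpha\in(0,1)$. The map $F:D\to2^Y$ is called $\alpha$-anchored if there is a nonempty set $D_0\subset D$, the set of anchors, with two properties. First, for all $x_1\in D$ and $x_2\in D_0$ there is $z\in D$ with
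$$\alpha F(x_1)+(1-\alpha)F(x_2)\subset F(z)+Y_+. \tag{1}$$
Second,
$$F(D)\subset \operatorname{cl}\,(\operatorname{co}F(D_0)+Y_+). \tag{2}$$

For $D_0=D$, condition (2) is automatic and (1) is the near convexlikeness of Ref. 1. Condition (2) serves only to carry a multiplier inequality from $D_0$ to $D$.

Throughout, put
$$q=\frac1\alpha,\qquad S=\frac1{1-\alpha}=\sum_{j\ge0}\alpha^j,\qquad T_ay=q\,(y-(1-\alpha)a).$$
Thus $T_a$ is the inverse of $y\mapsto\alpha y+(1-\alpha)a$, and $q-1=1/(S-1)$. Intervals of indices consist of integers. Given points $a_1,\dots,a_k$ and a word $w:[0,N)\to\{1,\dots,k\}$, let $T_w=T_{a_{w(N-1)}}\circ\dots\circ T_{a_{w(0)}}$. Then
$$T_wy=q^N\Big(y-(1-\alpha)\sum_{j<N}\alpha^ja_{w(j)}\Big). \tag{3}$$
The orbit of $y$ is the set of all points $T_wy$, including $y$ itself.

**Definition 1.2** Let $A$ and $H$ be subsets of a linear space. The set $H$ is called $A$-invariant if $T_aH\subset H$ for all $a\in A$.

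A Pisot number is a real algebraic integer greater than 1 whose other conjugates have modulus less than 1. In particular, 2 is a Pisot number.

**Lemma 1.1** (See Ref. 9, Theorem 1.2) If $1<Q<2$ and $Q$ is not a Pisot number, then the values at $Q$ of the polynomials with coefficients in $\{-1,0,1\}$ are dense in $R$.

**Lemma 1.2** (See Ref. 12) The smallest Pisot number is $\theta_0=1.3247\ldots$, the real root of $X^3-X-1$.

## 2 Theorems of the Alternative

In Lemmas 2.1–2.4, we assume that the integer $n\ge2$ and the weight $\alpha\in(0,1)$ satisfy
$$\alpha\ge1-\frac1{n+3},\qquad\text{or}\qquad n\ge100\ \text{ and }\ \alpha>1-\frac1n. \tag{W}$$
Equivalently, $S\ge n+3$ or $S>n\ge100$. In both cases $q\le5/4$.

**Lemma 2.1** There is a positive integer $r$ such that $Q=q^r$ is less than 2, is not a Pisot number, and
$$d:=\frac{\alpha}{1-\alpha^r}<3.$$
If $S>100$, then moreover $d<2.1$.

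**Proof** Let $s$ be the largest integer with $q^s<2$. Since $q\le5/4$, we have $s\ge3$.

Suppose that $q^s$ and $q^{s-1}$ are both Pisot numbers. Then $q$ is an algebraic integer. A conjugate $q'$ of $q$ with $|q'|\ge1$ must satisfy $(q')^s=q^s$ and $(q')^{s-1}=q^{s-1}$, so $q'=q$. Hence $q$ is a Pisot number, contrary to Lemma 1.2.

We may therefore take $r\in\{s-1,s\}$ with $q^r$ not a Pisot number. Then $r\ge2$ and $q^{r+2}\ge2$, so
$$d\le\frac{2}{2q-q^3}.$$
The right side increases on $[1,5/4]$. It is less than 3 at $q=6/5$, and less than 2.1 at $q=100/99$. For $q>6/5$, we use instead $d\le\alpha/(1-\alpha^2)<30/11$. ∎

We fix these $r$, $Q$ and $d$.

**Lemma 2.2** Let $2\le k\le n$, and let $c_1,\dots,c_k$ be positive numbers with sum $S$. There are $\eta>0$ and a positive integer $N_0$ with the following property. If $N\ge N_0$ and $B\subset[N_0,N)$ lies in one residue class modulo $r$, then every map $B\to\{1,\dots,k\}$ extends to a word $w:[0,N)\to\{1,\dots,k\}$ such that
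$$c_i-\sum_{j:\,w(j)=i}\alpha^j\ge\eta\alpha^N,\qquad i=1,\dots,k. \tag{4}$$

**Proof** Choose $\eta>0$ with $k\eta<S-k$. If $S>k+d$, require also $k\eta\le S-k-d$. Put $c=\frac12\min_i c_i$, and choose $N_0$ so that
$$(S+\eta)\alpha^{N_0}\le c,\qquad S\alpha^{N_0}\le c\,(S-k-k\eta). \tag{5}$$

We regard $1,\dots,k$ as bins, and the index $j$ as an item of size $\alpha^j$. When some indices have been assigned to bins, the free space of bin $i$ is
$$\rho_i=c_i-\eta\alpha^N-\sum_{j\text{ assigned to }i}\alpha^j.$$
A *packing at stage $t$* is an assignment of $B\cup[0,t)$ which agrees with the given map on $B$ and has all $\rho_i\ge0$. By (5), the given map is a packing at stage 0, with all $\rho_i\ge c$. We need a packing at stage $N$.

At any stage $t<N$ with $t\notin B$, we have
$$\sum_i\rho_i=S\alpha^t-k\eta\alpha^N-\sum_{j\in B,\ j>t}\alpha^j\ \ge\ (S-k\eta-d)\alpha^t\ \ge\ (k-d)\alpha^t. \tag{6}$$

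A *run* starts from a packing and takes the unassigned indices in increasing order, putting each into a bin of largest free space. It either reaches stage $N$, or stops at an index $t\notin B$ because all $\rho_i<\alpha^t$.

If $S>k+d$, the first inequality in (6) gives $\sum_i\rho_i\ge k\alpha^t$, so no run stops. We may thus assume $S\le k+d$. By (W) and Lemma 2.1, this forces
$$S>100,\qquad d<2.1,\qquad k\ge98.$$
Put $h=\lfloor k/5\rfloor\ge19$. Call a run *good* if it reaches stage $N$ or puts indices into at least $2h$ different bins.

1\) *The run from stage 0 is good.* Suppose that it stops at $t$. The equality in (6) gives
$$k\alpha^t>(S-k\eta)\alpha^t-S\alpha^{N_0},$$
so $\alpha^t<c$ by (5). Each free space has fallen from at least $c$ to less than $\alpha^t$. Hence the run has used every bin.

2\) *If a good run stops at $t$, there is room for seven more indices after suitable exchanges.* Write the final free spaces as $\rho_i=(1-e_i)\alpha^t$. By (6),
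$$0<e_i\le1,\qquad \sum_ie_i\le d<2.1. \tag{7}$$
For each bin $i$ used in this run, let $j_i$ be the last index that the run put into it. Renumber the bins so that $j_1>j_2>\dots>j_{2h}$ are the largest of these indices. Put $W_i=\alpha^{j_i-t}$, so that $1<W_1<\dots<W_{2h}$.

Consider the moment just before $j_{2h}$ was assigned. Bin $2h$ had the largest free space, and this was less than $(W_{2h}+1)\alpha^t$. The bins $i>2h$ already had their final free spaces, each less than $\alpha^t$. Applying (6) at this moment, we get
$$(k-d)W_{2h}\le2h(W_{2h}+1)+(k-2h).$$
Therefore
$$W_{2h}\le\frac{k}{k-2h-d}\le\frac1{3/5-2.1/98}<\frac{11}6.$$
For $1\le i\le h$, put $\delta_i=W_{i+h}-W_i$. Then $\delta_i<5/6$. Since $j_i-j_{i+h}\ge h$, we also have
$$\delta_i\ge q^h-1\ge\frac h{S-1}\ge\frac{k-4}{5(k+1.1)}>\frac16 .$$

By (7), at most 12 of the $h$ disjoint pairs $(i,i+h)$ have $e_i+e_{i+h}>1/6$. Choose seven of the other pairs. In each of them, exchange the indices $j_i$ and $j_{i+h}$, neither of which lies in $B$. The free spaces of bins $i$ and $i+h$ become, respectively,
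$$(1-e_i-\delta_i)\alpha^t\ge0,\qquad(1-e_{i+h}+\delta_i)\alpha^t\ge\alpha^t.$$
Put the first seven indices of $[t,N)\setminus B$ into the seven bins $i+h$, one into each. If at most seven indices remained, we have reached stage $N$. Otherwise we have a packing at a stage at least $t+7$.

3\) *The run from this new packing is good.* Suppose that it stops at $t'\ge t+7$. Consider a bin which took no part in the exchanges and has $1-e_i\ge\alpha^7$. It started the new run with free space at least $\alpha^{t'}$, so the run must have used it.

From $q^7\ge1+7/(S-1)$ we get $1-\alpha^7\ge7/(S+6)$. By (7), the number of bins with $1-e_i<\alpha^7$ is at most
$$\frac{d(S+6)}7<0.3\,(k+8.1).$$
So the new run has used at least $k-14-0.3(k+8.1)\ge0.4k\ge2h$ bins.

By 1), we can apply 2) and 3) repeatedly. The stopping indices increase strictly, so stage $N$ is reached after finitely many repetitions. ∎

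**Lemma 2.3** Let $H$ be closed and $A$-invariant. Suppose that $y\in H$ is a convex combination of $a_1,\dots,a_k\in A$ with positive coefficients, where $2\le k\le n$ and $a_1\ne a_2$. Then $H$ contains a line $z+R(a_1-a_2)$, where $z$ is also a convex combination of $a_1,\dots,a_k$ with positive coefficients.

**Proof** Write $y=\sum_i p_ia_i$, and take $\eta$ and $N_0$ from Lemma 2.2 with $c_i=Sp_i$. Let
$$K=\Big\{\sum_i p_i'a_i\ \Big|\ \sum_ip_i'=1,\ \ p_i'\ge(1-\alpha)\eta\text{ for all }i\Big\}.$$
This set is compact. By (3), every word satisfying (4) has $T_wy\in K$.

Fix $\varepsilon>0$ and an integer $\ell\ge2/\varepsilon^2$. For any integer $m\ge0$, Lemma 1.1 gives a polynomial $P$ with coefficients in $\{-1,0,1\}$ and $0<P(Q)<\varepsilon Q^{-m}$. Let $j$ be the largest integer with $Q^jP(Q)\le\varepsilon$. Then $X^jP(X)$ has no term of degree less than $m$, and its value at $Q$ lies in $(\varepsilon/2,\varepsilon]$.

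Repeating this construction and changing signs, we obtain polynomials $P_1,\dots,P_{2\ell}$ with coefficients in $\{-1,0,1\}$ and pairwise disjoint sets of exponents, such that
$$\varepsilon/2<P_s(Q)\le\varepsilon\quad(s\le\ell),\qquad-\varepsilon\le P_s(Q)<-\varepsilon/2\quad(s>\ell).$$
For $I\subset\{1,\dots,2\ell\}$, put $\lambda_I=\sum_{s\in I}P_s(Q)$. Every point of $[-1/\varepsilon,1/\varepsilon]$ is within $\varepsilon$ of some $\lambda_I$.

Write $\sum_sP_s=\sum_m\sigma_mX^m$. Take $N$ so large that
$$B=\{N-1-rm\mid\sigma_m\ne0\}\subset[N_0,N).$$
At the index $N-1-rm$, prescribe the letter 1 if $\sigma_m=1$, and the letter 2 if $\sigma_m=-1$. Lemma 2.2 extends this to a word $w$ with $z_\varepsilon:=T_wy\in K$.

Put $v=(q-1)(a_1-a_2)$. By (3), interchanging the letters 1 and 2 at the index $N-1-rm\in B$ adds $\sigma_mQ^mv$ to $T_wy$. Do this for all exponents of the polynomials $P_s$ with $s\in I$. Since $H$ is $A$-invariant, we get
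$$z_\varepsilon+\lambda_Iv\in H\qquad\text{for every }I.$$
Finally, let $\varepsilon\to0$ along a sequence for which $z_\varepsilon$ converges to some $z\in K$. Since $H$ is closed, $z+Rv\subset H$. ∎

**Lemma 2.4** Let $A$ and $H$ be subsets of a space $Z$, with $H$ closed and $A$-invariant. Let $y\in H\cap\operatorname{int}\operatorname{co}A$. Then $H=Z$ in each of the following cases:

1\) $\dim Z\le n-1$;

2\) $\dim Z=n$, and $y$ is a convex combination of at most $n$ points of $A\setminus\{y\}$.

**Proof** We use induction on $\dim Z$. Dimension zero is trivial.

In positive dimension, $y\in\operatorname{co}(A\setminus\{y\})$. Indeed, otherwise some nonzero functional would attain its minimum over $\operatorname{co}A$ at the interior point $y$. So, using Carathéodory's theorem in case 1), we can in both cases write $y$ as a convex combination of at most $n$ points of $A\setminus\{y\}$ with positive coefficients. At least two of these points are distinct.

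Lemma 2.3 gives a line $z+Rv\subset H$. Since the coefficients of $z$ are positive, $z=\theta y+(1-\theta)y'$ for some $\theta\in(0,1)$ and $y'\in\operatorname{co}A$. Thus $z\in\operatorname{int}\operatorname{co}A$.

Let $\pi:Z\to Z/Rv$ be the quotient map, and put $H'=\{\xi\mid\pi^{-1}(\xi)\subset H\}$. This set is closed, because its complement is the open set $\pi(Z\setminus H)$. It is $\pi(A)$-invariant, because $T_a$ maps $\pi^{-1}(\xi)$ onto $\pi^{-1}(T_{\pi a}\xi)$. It contains the point $\pi z\in\operatorname{int}\operatorname{co}\pi(A)$. Case 1) in the smaller dimension gives $H'=Z/Rv$, and so $H=Z$. ∎

**Lemma 2.5** Let $\dim Y=n$, $0\ne u\in Y_+$, $\varnothing\ne E\subset Y$ and $A=E+Y_+$. Suppose that no nonzero $y^*\in Y_+^*$ satisfies $\langle E,y^*\rangle\ge0$. Then $0\in\operatorname{int}\operatorname{co}A$, and for some $t>0$ the point $-tu$ is a convex combination of at most $n$ points of $A$.

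**Proof** If $0\notin\operatorname{int}\operatorname{co}A$, separation gives a nonzero $y^*$ with $\langle A,y^*\rangle\ge0$. Then $y^*\in Y_+^*$ and $\langle E,y^*\rangle\ge0$, a contradiction.

Hence some positive multiple of $-u$ lies in the convex hull $\Pi$ of a finite subset of $A$. Take the largest $t$ with $-tu\in\Pi$. This point is not interior to $\Pi$, so it lies in a supporting hyperplane of $\Pi$. Carathéodory's theorem in that hyperplane gives the assertion. ∎

Now let $Y=Y_1\times Y_2$ and $Y_+=Y_{1+}\times Y_{2+}$, where $Y_{1+}\ne Y_1$ and $\operatorname{int}Y_{1+}\neq\varnothing$. The positive cone $Y_{2+}$ is arbitrary. For $f:D\to2^{Y_1}$ and $g:D\to2^{Y_2}$, put $F(x)=f(x)\times g(x)$. We study the two systems of Ref. 1.

**System 1** There is $x_0\in D$ with $f(x_0)\cap(-\operatorname{int}Y_{1+})\ne\varnothing$ and $g(x_0)\cap(-Y_{2+})\ne\varnothing$.

**System 2** There is a nonzero $(y_1^*,y_2^*)\in Y_{1+}^*\times Y_{2+}^*$ with
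$$\langle f(x),y_1^*\rangle+\langle g(x),y_2^*\rangle\ge0\qquad\text{for all }x\in D.$$

A solution of System 2 with $y_1^*\ne0$ excludes System 1 without any convexity assumption. The other direction is the one at issue.

**Theorem 2.1** (Alternative Theorem) Let $n=\dim Y\ge2$, and let $\alpha$ satisfy (W). Suppose that $F$ is $\alpha$-anchored and $\operatorname{int}(F(D)+Y_+)\ne\varnothing$. Then at least one of Systems 1 and 2 has a solution.

**Proof** Assume that neither system has a solution. Choose $u_1\in\operatorname{int}Y_{1+}$ and put $u=(u_1,0)\ne0$. Let
$$M=F(D)+(\operatorname{int}Y_{1+})\times Y_{2+},\qquad A=F(D_0)+Y_+,\qquad H=Y\setminus\operatorname{int}M.$$
Since $M\supset F(D)+Y_++u$, we have $H\ne Y$. By (1), $\alpha M+(1-\alpha)a\subset M$ for every $a\in A$. The same inclusion then holds for $\operatorname{int}M$, so the closed set $H$ is $A$-invariant. Since System 1 has no solution, $0\notin M$, and hence $0\in H$.

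By (2), a nonzero $y^*\in Y_+^*$ with $\langle F(D_0),y^*\rangle\ge0$ would solve System 2. Lemma 2.5 therefore gives $0\in\operatorname{int}\operatorname{co}A$ and
$$-tu=\sum_{i=1}^kp_ia_i,\qquad t>0,\quad k\le n,\quad a_i\in A,\quad p_i>0,\quad\sum_ip_i=1.$$
Repeating a point if necessary, we may assume $k\ge2$.

Consider the simplex of all vectors $(t_1,\dots,t_k)\ge0$ with $\sum_ip_it_i=t$. No coordinate is constant on it, and each equation $a_i+t_iu=0$ holds for at most one value of $t_i$. So we can choose a vector in this simplex with all $a_i+t_iu\ne0$. Then
$$0=\sum_{i=1}^kp_i(a_i+t_iu),\qquad a_i+t_iu\in A\setminus\{0\}.$$
Case 2) of Lemma 2.4 gives $H=Y$, a contradiction. ∎

**Theorem 2.2** (Lower Bound) Let $n\ge2$ and $\alpha\in(0,1)$. Suppose that $\alpha\le1-1/n$, or that $1/\alpha$ is a Pisot number. Take $Y_1=R$, $Y_{1+}=[0,\infty)$, $Y_2=R^{n-1}$ and $Y_{2+}=\{0\}$. There is a single-valued $\alpha$-anchored map $F$ with $n$ anchors such that $\operatorname{int}(F(D)+Y_+)\ne\varnothing$ and neither system has a solution.

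**Proof** We shall find a simplex $\Delta\subset R^{n-1}$, with vertices $a_1,\dots,a_n$ and $0\in\operatorname{int}\Delta$, such that the orbit $\Gamma$ of $0$ satisfies
$$\Gamma\cap\operatorname{int}\Delta\ \text{ is finite},\qquad a_1,\dots,a_n\notin\Gamma. \tag{8}$$

Given such a simplex, put
$$D=\Delta\setminus\Gamma,\qquad D_0=\{a_1,\dots,a_n\},\qquad F(x)=\{(-1,x)\}.$$
For $x\in D$, the point $z=\alpha x+(1-\alpha)a_i$ lies in $\Delta$. It is not in $\Gamma$, since otherwise $x=T_{a_i}z\in\Gamma$. Thus (1) holds, and (2) is clear. The interior condition follows from (8).

System 1 has no solution because $0\notin D$. A solution of System 2 would satisfy $\langle a_i,y_2^*\rangle\ge y_1^*\ge0$ for all $i$. Since $0\in\operatorname{int}\Delta$, this forces $y_2^*=0$ and then $y_1^*=0$. It remains to obtain (8).

1\) *Suppose that $q$ is a Pisot number.* Choose a prime $p$ which does not divide the constant term of its minimal polynomial. Let $e=(1,0,\dots,0)$. Take any simplex with $0$ in its interior and all vertices in $e+p\mathbb Z^{n-1}$.

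We use the discreteness argument of Garsia (Ref. 13). By (3), each coordinate of a point of $\Gamma$ has the form $(q-1)\sum_{j<N}m_jq^j$, with the $m_j$ in a fixed finite set of integers. These numbers are algebraic integers in $\mathbb Q(q)$, and their images under all the other embeddings of this field are uniformly bounded. Only finitely many of them can lie in a bounded interval. Hence $\Gamma\cap\Delta$ is finite.

For $y\in\Gamma$, we have $T_{a_i}y-e\equiv q(y-e)$ coordinatewise modulo $p\mathbb Z[q]$. So each $y\in\Gamma$ satisfies $y-e\equiv-q^Ne$ for some $N$. Since $q$ is a unit of the nonzero ring $\mathbb Z[q]/p\mathbb Z[q]$, we get $y\not\equiv e$. Thus $y$ is not a vertex.

2\) *Suppose that $\alpha\le1-1/n$.* The case $n=2$, $\alpha=1/2$ is covered by 1), so we exclude it. Take a simplex with barycentre $0$. The $i$-th barycentric coordinate of $T_{a_i}0$ is $q(1/n-(1-\alpha))\le0$. The complement of $\operatorname{int}\Delta$ is invariant under all $T_{a_i}$, so $\Gamma\cap\operatorname{int}\Delta=\{0\}$.

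Suppose that $T_w0=a_l$ for a word $w$ of length $N\ge1$. By (3),
$$0=(1-\alpha)\sum_{j<N}\alpha^ja_{w(j)}+\alpha^Na_l. \tag{9}$$
Comparing barycentric coordinates at the vertex $a_{w(0)}$ gives $1/n\ge1-\alpha$. Hence $\alpha=(n-1)/n$ and $n\ge3$. At any other vertex, (9) gives $1/n\in\alpha\mathbb Z[\alpha]$. This is impossible, because the ring homomorphism $\mathbb Z[1/n]\to\mathbb Z/(n-1)\mathbb Z$ sends $\alpha$ to 0 and $1/n$ to 1. ∎

Theorems 2.1 and 2.2 give the exact range of weights in high dimension.

**Corollary 2.1** Let $n\ge100$ and $\alpha\in(0,1)$. The conclusion of Theorem 2.1 holds for all $\alpha$-anchored maps with $\dim Y=n$ and $\operatorname{int}(F(D)+Y_+)\ne\varnothing$ if and only if $\alpha>1-1/n$.

**Remark 2.1** Some restriction on $n$ is necessary. Since $1/\theta_0=0.7548\ldots>3/4$, Theorem 2.2 shows that the equivalence is false for $n=2,3,4$. The number 100 has not been optimized. For $2\le n\le99$, we leave undecided the weights in $(1-1/n,\,1-1/(n+3))$ which are not reciprocals of Pisot numbers.

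**Remark 2.2** Theorem 2.1 contains the finite-dimensional case of Theorem 2.1 of Ref. 1 for $n\ge2$. Indeed, let (1) hold with $D_0=D$. Mixing repeatedly with $F(x_1)$ shows that it also holds with the weights $1-(1-\alpha)^j$, and these tend to 1.

For $n\ge3$ the theorem covers strictly more maps. In the construction of Theorem 2.2, take any $\alpha$, and let $\Gamma$ be the orbit of a point $b$ inside an edge of $\Delta$. This orbit misses $\operatorname{int}\Delta$, and for all but countably many $b$ it contains no vertex. The resulting map is $\alpha$-anchored and satisfies the interior condition. Since $\Gamma$ is countable, for every $\beta\in(0,1)$ there are $x_1,x_2\in D$ on that edge with $\beta x_1+(1-\beta)x_2=b\notin D$. So the map is not nearly convexlike.

Following Refs. 7 and 10, call a sequence $w(0),w(1),\dots$ in $\{1,\dots,k\}$ a *universal coding* of $y$ if it contains every finite word and $y=(1-\alpha)\sum_{j\ge0}\alpha^ja_{w(j)}$.

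**Corollary 2.2** Suppose that (W) holds. For any $a_1,\dots,a_k\in R^{n-1}$, every interior point of $\Pi=\operatorname{co}\{a_1,\dots,a_k\}$ has a universal coding. If $n\ge100$ and the $a_i$ are the $n$ vertices of a simplex, then every interior point has a universal coding if and only if $\alpha>1-1/n$.

**Proof** Let $y\in\operatorname{int}\Pi$, and let $\omega$ be a finite word. By Lemma 2.4, the closure of the orbit of $y$ is the whole space. So some $T_wy$ lies in the open set $T_\omega^{-1}(\operatorname{int}\Pi)$, that is, $T_{w\omega}y\in\operatorname{int}\Pi$.

Repeat this from the new point, running through all finite words $\omega$. The resulting sequence has arbitrarily long prefixes $w'$ with $T_{w'}y\in\Pi$. By (3), it is a coding of $y$.

Conversely, let $\alpha\le1-1/n$. The first letter of a coding already contributes $1-\alpha\ge1/n$ to one barycentric coordinate. In a coding of the barycentre, that letter cannot occur again. ∎

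Finally, we consider Theorem 2.2 of Ref. 1, which involves only strict inequalities. Here the covering argument of Refs. 5 and 6 is enough, and the endpoint $1-1/n$ is allowed.

**Definition 2.1** The map $f:D\to2^{Y_1}$ is called $\alpha$-subanchored if there are $u\in\operatorname{int}Y_{1+}$ and a nonempty $D_0\subset D$ with the following properties. Condition (2) holds for $f$ and $Y_{1+}$, and for all $x_1\in D$, $x_2\in D_0$ and $\varepsilon>0$ there is $z\in D$ with
$$\varepsilon u+\alpha f(x_1)+(1-\alpha)f(x_2)\subset f(z)+Y_{1+}.$$

**Theorem 2.3** Let $\dim Y_1=n$, and let $f$ be $\alpha$-subanchored with $\alpha\ge1-1/n$. Then one, and only one, of the following holds:

1\) $f(D)\cap(-\operatorname{int}Y_{1+})\ne\varnothing$;

2\) $\langle f(D),y_1^*\rangle\ge0$ for some nonzero $y_1^*\in Y_{1+}^*$.

For every $\alpha\in(0,1-1/n)$, both statements can fail.

**Proof** The statements exclude each other, since a nonzero element of $Y_{1+}^*$ is positive on $\operatorname{int}Y_{1+}$.

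Suppose that 2) fails. Put $M=f(D)+\operatorname{int}Y_{1+}$ and $A=f(D_0)+Y_{1+}$. For $c\in\operatorname{int}Y_{1+}$, we have $\alpha c-\varepsilon u\in\operatorname{int}Y_{1+}$ when $\varepsilon$ is small. Definition 2.1 therefore gives $\alpha M+(1-\alpha)A\subset M$.

By (2) and Lemma 2.5, there is $t>0$ such that $y=-tu$ lies in $\Pi=\operatorname{co}\{a_1,\dots,a_k\}$, where $a_i\in A$ and $k\le n$. Every point of $\Pi$ has a coefficient at least $1/n\ge1-\alpha$, so some $T_{a_i}$ maps it into $\Pi$. Hence for each $N$ there is a word $w$ of length $N$ with $T_wy\in\Pi$. Fix $m\in M$. The points
$$T_w^{-1}m=y+\alpha^N(m-T_wy)$$
lie in $M$ and tend to $-tu$ as $N\to\infty$. So $M$ meets $-\operatorname{int}Y_{1+}$, which gives 1).

Now let $\alpha<1-1/n$, and order $R^n$ by the nonnegative orthant. Let $D$ be the set of probability vectors $p$ with $\max_ip_i\ge1-\alpha$, and let $D_0$ consist of the standard basis vectors. The map $f(p)=\{p-(1-\alpha)(1,\dots,1)\}$ is $\alpha$-subanchored, and 1) fails. The mean of its values on $D_0$ has all coordinates negative, so 2) fails as well. ∎

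## References

[1] Huang, Y. W., Li, Z. M., and Chen, Z. D. Theorems of the Alternative for Nearly Convexlike Set-Valued Maps[J]. Journal of Chongqing Jianzhu University, 2000, No. 4, Article ID 1006-7329(2000)04-0061-01

[2] Illés, T., and Kassay, G. Theorems of the Alternative and Optimality Conditions for Convexlike and General Convexlike Programming[J]. Journal of Optimization Theory and Applications, 1999, 101: 243–257

[3] Frenk, J. B. G., and Kassay, G. On Classes of Generalized Convex Functions, Gordan-Farkas Type Theorems, and Lagrangian Duality[J]. Journal of Optimization Theory and Applications, 1999, 102: 315–343

[4] Boţ, R. I., Kassay, G., and Wanka, G. Strong Duality for Generalized Convex Optimization Problems[J]. Journal of Optimization Theory and Applications, 2005, 127: 45–70

[5] Sidorov, N. Combinatorics of Linear Iterated Function Systems with Overlaps[J]. Nonlinearity, 2007, 20: 1299–1312

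[6] Broomhead, D., Montaldi, J., and Sidorov, N. Golden Gaskets: Variations on the Sierpiński Sieve[J]. Nonlinearity, 2004, 17: 1455–1480

[7] Erdős, P., and Komornik, V. Developments in Non-Integer Bases[J]. Acta Mathematica Hungarica, 1998, 79: 57–83

[8] Akiyama, S., and Komornik, V. Discrete Spectra and Pisot Numbers[J]. Journal of Number Theory, 2013, 133: 375–390

[9] Feng, D. J. On the Topology of Polynomials with Bounded Integer Coefficients[J]. Journal of the European Mathematical Society, 2016, 18: 181–193; arXiv:1109.1407

[10] Baker, S., and Kong, D. On the Complexity of the Set of Codings for Self-Similar Sets and a Variation on the Construction of Champernowne[J]. Advances in Mathematics, 2020, 359; arXiv:1810.07083

[11] Erdős, P., Joó, I., and Komornik, V. On the Sequence of Numbers of the Form $\varepsilon_0+\varepsilon_1q+\dots+\varepsilon_nq^n$, $\varepsilon_i\in\{0,1\}$[J]. Acta Arithmetica, 1998, 83: 201–210

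[12] Siegel, C. L. Algebraic Integers Whose Conjugates Lie in the Unit Circle[J]. Duke Mathematical Journal, 1944, 11: 597–602

[13] Garsia, A. M. Arithmetic Properties of Bernoulli Convolutions[J]. Transactions of the American Mathematical Society, 1962, 102: 409–432
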